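# Necessary and sufficient conditions for the existence of geometrically and polynomially ergodic random-walk-type Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarner and Tweedie (2003) showed that fast convergence of a Markov chain on $\mathbb R^d$ with tight increments forces its invariant distribution $\pi$ to have moments. For non-atomic $\pi$ we find conditions that are also sufficient for such a chain to exist. Let $U$ be minus the logarithm of the mass of a unit cube. A geometrically ergodic chain exists if and only if, for every $\epsilon>0$, each cube of positive mass is joined to the centre of the space by $O(U)$ bounded steps along which $U$ rises by a factor of at most $1+\epsilon$. For polynomial ergodicity in total variation, under a prescribed bound on the tails of the increments, we give an isoperimetric integral test. The test is necessary, and it is sufficient after an arbitrarily small shift of the bound. Power-law bounds need no shift. One chain attains every order that passes the test. Applications are given to multimodal and Student-type targets.

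*Keywords:* geometric ergodicity; isoperimetry; Markov chain Monte Carlo; non-reversible Markov chains; polynomial ergodicity

## 1. Introduction

Let $\mathbf X=(X_0,X_1,\ldots)$ be a time-homogeneous Markov chain on $\mathbb R^d$ with kernel $P$ and invariant distribution $\pi$. The word *chain* will include $\psi$-irreducibility, aperiodicity and positive recurrence, in the terminology of Meyn and Tweedie (1993). Write $\tau_C=\inf\{n\ge1:X_n\in C\}$. The chain is *geometrically ergodic* if, for some small set $C$ and some $\kappa>1$,

$$\sup_{x\in C}\mathsf E_x[\kappa^{\tau_C}]<\infty. \tag{1}$$

It is *polynomially ergodic of order* $(\alpha,\beta)$ if, for some small set $C$,

$$\sup_{x\in C}\mathsf E_x\Big[\sum_{k=0}^{\tau_C-1}(k+1)^\beta(1+|X_k|)^\alpha\Big]<\infty. \tag{2}$$

Order $(0,\beta)$ gives convergence in total variation at rate $o(n^{-\beta})$ from $\pi$-almost every point. In both cases $\mathsf P_\pi(\tau_C<\infty)=1$ (Meyn and Tweedie 1993, Chapter 10), and stationarity gives

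$$\mathsf P_\pi(\tau_C=n)=\int_C\mathsf P_x(\tau_C\ge n)\,\pi(\mathrm dx),\qquad n\ge1. \tag{3}$$

The chain is of *random walk type* if the laws of $X_1-x$ under $\mathsf P_x$, $x\in\mathbb R^d$, form a tight family. Jarner and Tweedie (2003) proved that geometric ergodicity of such a chain forces $\pi$ to have an exponential moment. This extended results of Mengersen and Tweedie (1996) and Jarner and Hansen (2000) on the Metropolis algorithm. They also proved that polynomial ergodicity forces polynomial moments, of an order that depends on the tails of the increments. These theorems constrain every local sampler at once, but they leave open which targets can in fact be sampled at a given rate. That question is the subject of this paper.

Later work has mostly studied a given sampler or its lifts. Brešar *et al.* (2025) derive lower bounds from drift conditions on the kernel. Gao *et al.* (2026) limit the gain from lifting a subgeometric diffusion. Vasdekis and Roberts (2022) and Liu *et al.* (2026) show that momentum doubles the polynomial rate for power-law targets on the line. Optimization over all chains has been studied on finite graphs, starting with Boyd *et al.* (2004). There the best mixing time is determined by vertex expansion, up to a square and logarithmic factors (Olesker-Taylor and Zanetti 2021; Lau *et al.* 2022). We know of no earlier characterization for random-walk-type chains.

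In Section 2 we characterize the non-atomic invariant distributions of geometrically ergodic random-walk-type chains (Theorem 2.2). The criterion concerns paths in the landscape $-\log\pi$. Barriers enter as in Hajek's (1988) notion of depth, but they are measured relative to the starting level. They may be unboundedly high and wide, provided that their relative height vanishes. The chain we construct overcomes them with a hierarchy of increasingly rare long jumps. It need not have a spectral gap, a possibility that is special to non-reversible chains (Kontoyiannis and Meyn 2012).

In Section 3 we prescribe a bound on the tails of the increments and determine, for non-atomic $\pi$ and up to an arbitrarily small shift of the bound, the orders $(0,\beta)$ that can be attained (Theorem 3.1). The criterion is an inequality of weak Cheeger type; compare Röckner and Wang (2001) and Andrieu *et al.* (2022). No square or logarithm is lost, so critical orders are decided as well. The construction borrows a direction variable from Diaconis *et al.* (2000) and the use of flows from Chen *et al.* (1999).

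Section 4 gives applications to Markov chain Monte Carlo. They include a family of targets with exponential moments, some of which admit only non-reversible geometrically ergodic random-walk-type chains and some of which admit none.

Our chains are built from global information on $\pi$. They show what is possible and are not proposed as practical algorithms. We do not characterize geometric ergodicity under one prescribed tail bound, nor the orders with $\alpha>0$ for general targets.

## 2. Geometric ergodicity

We identify $z\in\mathbb Z^d$ with the cube $z+[0,1)^d$ and put

$$m(z)=\pi(z+[0,1)^d),\qquad U(z)=-\log m(z),\qquad V=\{z:m(z)>0\}.$$

Every set $\{U\le u\}$ is finite. We say that $\pi$ satisfies the *path condition* if for every $\epsilon>0$ there is a $K<\infty$ with the following property. Every $z\in V$ begins a sequence $z=z_0,\ldots,z_n$ in $V$, $n\ge0$, such that

$$|z_n|\le K,\qquad |z_i-z_{i-1}|\le K,\qquad n\le KU(z),\qquad U(z_i)\le(1+\epsilon)U(z)\quad\text{for all }i. \tag{4}$$

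The first three requirements give

$$|z|\le K+K^2U(z). \tag{5}$$

Hence $\sum_V e^{-U/2}<\infty$, and $\pi$ has an exponential moment.

Both of our constructions start from a chain with countably many states. The next lemma stores its state in the position.

**Lemma 2.1.** *Let $\pi$ be non-atomic and $\delta>0$. Consider countably many disjoint Borel sets, called cells, whose union has full measure. Let $\Xi$ be an irreducible aperiodic chain on a countable set, with invariant distribution $p$. Assign a cell to each state so that the total $p$-mass assigned to every cell is positive and equals its $\pi$-measure. Suppose that the cell $C$ is assigned to only one state.*

*Then there is a chain on $\mathbb R^d$ with invariant distribution $\pi$ for which $C$ is small. From a point of a cell, it visits the cells as $\Xi$ does from one of the states assigned to that cell. From any other point, it moves by at most $\delta$.*

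*Proof.* Since $\pi$ is non-atomic, each cell can be partitioned into Borel sets $E_\xi$, one for each of its states, with $\pi(E_\xi)=p(\xi)$. If $Q$ is the transition matrix of $\Xi$, put

$$P(x,\cdot)=\sum_{\xi'}Q(\xi,\xi')\,\pi(\cdot\mid E_{\xi'}),\qquad x\in E_\xi.$$

Fix $x_*\in C$. From a point $x$ outside the cells, move a distance $\min\{\delta,|x-x_*|\}$ towards $x_*$. Then every point leads to a cell, and $P$ is $\pi$-invariant, $\pi$-irreducible and aperiodic. The set $C$ is small because $P(x,\cdot)$ is the same for all $x\in C$. $\square$

**Theorem 2.2.** *A non-atomic distribution $\pi$ on $\mathbb R^d$ is invariant for some geometrically ergodic chain of random walk type if and only if it satisfies the path condition. The condition is necessary also when $\pi$ has atoms.*

*Proof of necessity.* The set $C$ in (1) is bounded, since all small sets of a random-walk-type chain are bounded (Jarner and Tweedie 2003, Lemma 2.1). By (1) and (3) there are $b>0$ and $M<\infty$ with $\mathsf P_\pi(\tau_C>n)\le Me^{-2bn}$ for all $n$.

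Fix $\epsilon\in(0,1]$ and choose $K_0$ such that $\mathsf P_x(|X_1-x|<K_0)\ge e^{-\epsilon b/2}$ for all $x$. Let $z\in V$, $u=U(z)$ and $N=\lceil u/b\rceil$. Let $E$ be the event that $X_0$ lies in the cube $z$ and that the first $N$ increments are shorter than $K_0$. Then

$$\mathsf P_\pi(E)\ge e^{-b}e^{-(1+\epsilon/2)u},\qquad \mathsf P_\pi(\tau_C>N)\le Me^{-2u}. \tag{6}$$

Call a cube $y$ *bad* if $|y-z|\le NK_0+\sqrt d$ and $U(y)>(1+\epsilon)u$. By stationarity, the probability of visiting a bad cube by time $N$ is at most

$$(N+1)(2NK_0+2\sqrt d+1)^d\,e^{-(1+\epsilon)u}. \tag{7}$$

For $u$ above some $u_0$, the lower bound in (6) exceeds the sum of (7) and $Me^{-2u}$. Some trajectory in $E$ therefore reaches $C$ by time $N$ without visiting a bad cube. The cubes it visits up to time $\tau_C$ satisfy (4), with $K$ independent of $z$. The finitely many cubes with $U(z)\le u_0$ are covered by taking $n=0$ and increasing $K$. $\square$

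*Proof of sufficiency.* **Step 1: paths.** Fix $o\in V$. For $j\ge0$ and $y\in V$, apply (4) with $\epsilon=4^{-j-1}$. Retain every $\lceil4^{j+1}K\rceil$th term and the last term, and append $o$. We call the result the *$j$-path* from $y$. It has at most $4^{-j-1}U(y)+2$ steps. Their lengths are bounded by a constant $K_j$, which we take to be non-decreasing in $j$. Before its final point, the path satisfies $U\le(1+4^{-j-1})U(y)$.

Let $S=\{U\le u_1\}$, which we also regard as a bounded union of cubes. By (5) we can choose $u_1\ge\max\{16,U(o)\}$ so that

$$\pi(S)>\tfrac12,\qquad \sum_{z\in V\setminus S}37\,U(z)e^{-\sqrt{U(z)}}\le\tfrac12. \tag{8}$$

**Step 2: itineraries.** Let $z\in V\setminus S$, $u=U(z)$ and $J=\lfloor\log_4\sqrt u\rfloor\ge1$. A particle started at $z$ passes through stages $j=J,J-1,\ldots,0$, and stops as soon as it enters $S$. Stage $j$ lasts for at most $t_j=\lceil18\cdot2^{-j}u\rceil$ time steps, and has a planned path:

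- in stage $J$, the single step from $z$ to $o$;
- in stage $j<J$, the $j$-path from the position at which the stage begins.

At each time step of stage $j$, the particle advances one step along the planned path with probability $2^{-j}$, and otherwise keeps its position.

We claim that the planned path of stage $j$ has at most $4^{-j}u$ steps, and that

$$U\le(1+4^{-j})u \quad\text{along it.} \tag{9}$$

This is clear for $j=J$. If it holds for $j+1$, then stage $j$ begins at a cube $y$ with $U(y)\le(1+4^{-j-1})u\le2u$. Now (9) follows from $(1+4^{-j-1})^2\le1+4^{-j}$. The number of steps is at most $4^{-j}u/2+2$, which is at most $4^{-j}u$ because $4^{-j}u\ge\sqrt u\ge4$.

In particular, stage 0 always brings the particle to $S$. The whole itinerary lasts for at most

$$\sum_{j=0}^Jt_j\le36u+J+1\le37u \tag{10}$$

time steps.

Let $Y$ be binomial with parameters $t_j$ and $2^{-j}$. Given that stage $j$ begins, the probability that it does not end in $S$ is at most

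$$\mathsf P(Y<4^{-j}u)\le e^{4^{-j}u}\,\mathsf E[e^{-Y}]\le\exp(4^{-j}u-2^{-j}t_j/2)\le\exp(-8\cdot4^{-j}u).$$

Applying this to stage $j+1$ gives

$$\mathsf P(\text{stage }j\text{ begins})\le\exp(-2\cdot4^{-j}u),\qquad j<J. \tag{11}$$

**Step 3: matching the target.** For $z,y\in V\setminus S$, let $G(z,y)$ be the expected time that the particle started at $z$ spends at $y$ during stages $j<J$. If $y$ can be visited in such a stage $j$, then (9) and (11) give

$$m(z)\,\mathsf P(\text{stage }j\text{ begins})\le m(y)e^{-4^{-j}u}\le m(y)e^{-\sqrt u}.$$

By (10), $m(z)G(z,y)\le37ue^{-\sqrt u}m(y)$. Hence, by (8),

$$\sum_zm(z)G(z,y)\le m(y)/2. \tag{12}$$

Let $s(z)\ge1$ be the expected time that the particle spends in stage $J$. By (12), the map

$$\nu\mapsto\Big(m(\cdot)-\sum_z\nu(z)G(z,\cdot)\Big)\Big/s(\cdot)$$

sends $\{0\le\nu\le m\}$ into itself and is a contraction for the norm $\sup|\nu|/m$. Its fixed point satisfies $0<\nu\le m$ and

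$$\nu(y)s(y)+\sum_z\nu(z)G(z,y)=m(y),\qquad y\in V\setminus S. \tag{13}$$

Define a chain $\Xi$ whose states are $S$ and all possible initial segments of itineraries that have not yet stopped. From $S$ it starts a particle at $z$ with probability $\nu(z)/\pi(S)$, and otherwise remains at $S$. The probability of remaining is positive by (8). Once a particle has started, $\Xi$ follows its itinerary until it returns to $S$.

This chain is irreducible and aperiodic. An invariant measure gives mass $\pi(S)$ to $S$, and gives to a segment starting at $z$ its probability multiplied by $\nu(z)$. By (13), the segments whose current position is $y$ have total mass $m(y)$. We may therefore apply Lemma 2.1, with cells $S$ and the cubes in $V\setminus S$, to obtain a chain $P$ with invariant distribution $\pi$.

**Step 4: verification.** For $x\in S$, (10) gives

$$\mathsf E_x[e^{\tau_S/74}]\le e^{1/74}\Big(1+2\sum_{z\in V\setminus S}m(z)e^{U(z)/2}\Big)<\infty.$$

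Thus $P$ is geometrically ergodic.

To prove tightness, fix $i\ge1$. From a state in a stage $j\ge i$, the chain leaves its cube with probability at most $2^{-i}$. From a state in a stage $j<i$ with $j<J$, it moves by at most $K_i+2\sqrt d+\operatorname{diam}S$. States with $j=J<i$ belong to finitely many starting cubes $z$, so their increments are bounded as well. From the bounded set $S$ the next position has a fixed law, and outside the cells the increments are bounded. Since $i$ is arbitrary, $P$ is of random walk type. $\square$

The proof of necessity uses only stationarity, an exponential tail for the time to reach a bounded set, and uniform tightness of the increments given the past. Auxiliary variables therefore cannot circumvent the path condition, as long as the increments of the position are tight uniformly in the whole state.

The growth of $K$ in (4) determines whether the increments can have a moment.

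**Corollary 2.3.** *A non-atomic $\pi$ is invariant for a geometrically ergodic chain with $\sup_x\mathsf E_x|X_1-x|^\gamma<\infty$ for some $\gamma>0$ if and only if, for some $A<\infty$, (4) holds with $K=A\epsilon^{-A}$ for all $\epsilon\in(0,1]$.*

*Proof.* Given such a chain, Markov's inequality allows $K_0=O(\epsilon^{-1/\gamma})$ in the proof of necessity. Then (6) and (7) allow $u_0=O(\epsilon^{-2})$. By (5), taken for $\epsilon=1$, the cubes with $U\le u_0$ have $|z|=O(\epsilon^{-2})$. So $K$ is polynomial in $1/\epsilon$.

Conversely, suppose that $K=A\epsilon^{-A}$. Then $K_j$ grows at most exponentially in $j$. The planned step in stage $J$ has length $O(U(z))=O(16^J)$ by (5). Thus, for some constant $c$, a state in stage $j$ leaves its cube with probability at most $2^{-j}$ and then moves by at most $c^{j+1}$. For $x\in S$, invariance gives $P(x,\cdot)\le2\pi$, and $\pi$ has all moments. Any $\gamma>0$ with $c^\gamma\le2$ will do. $\square$

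## 3. Polynomial ergodicity

Tightness alone places no restriction on the attainable orders $(0,\beta)$. To see this, take $a:\mathbb R^d\to(0,1]$ equal to 1 on a ball $C$ of positive measure and tending to zero at infinity so slowly that $\pi(a^{-\beta-1})<\infty$. Consider the chain that, with probability $a(x)$, draws from the distribution proportional to $a\pi$, and otherwise stays at $x$. It is $\pi$-reversible and of random walk type. It has order $(0,\beta)$, because $\tau_C$ is a geometric sum of holding times with finite moments of order $\beta+1$.

We therefore bound the tails of the increments, as Jarner and Tweedie do. An *envelope* is a non-increasing function $h:\mathbb R\to[0,1]$ with $h=1$ on $(-\infty,0]$ and $h(\infty):=\lim_{y\to\infty}h(y)=0$. A chain *has envelope $h$* if

$$\mathsf P_x(|X_1-x|\ge y)\le h(y)\qquad\text{for all }x\text{ and }y.$$

### 3.1. An isoperimetric criterion

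For a Borel set $A$ and $t>0$ define

$$\Phi(A)=\inf_{D\subset A^c}\Big\{\pi(A^c\setminus D)+\int_Ah(\operatorname{dist}(x,D))\,\pi(\mathrm dx)\Big\},$$

$$\sigma(t)=\sup_A\{\pi(A)\pi(A^c)-t\,\Phi(A)\}.$$

Here $D$ is a Borel set and $\operatorname{dist}(x,\emptyset)=\infty$. A chain that leaves $A$ must either land in $A^c\setminus D$ or jump as far as $D$. Hence every chain with envelope $h$ and invariant distribution $\pi$ satisfies

$$\mathsf P_\pi(X_0\in A,\,X_1\notin A)\le\Phi(A). \tag{14}$$

The function $\sigma$ is non-negative and non-increasing, and depends only on $\pi$ and $h$. The criterion is

$$\int_1^\infty t^{\beta-1}\sigma(t)\,\mathrm dt<\infty. \tag{15}$$

**Theorem 3.1.** *Let $h$ be an envelope and $\pi$ a distribution on $\mathbb R^d$.*

(i) *If a chain with envelope $h$ and invariant distribution $\pi$ is polynomially ergodic of order $(0,\beta)$, $\beta>0$, then (15) holds.*

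(ii) *Suppose that $\pi$ is non-atomic and that (15) holds for some $\beta>0$. For every $\delta>0$ there is a chain with envelope $h(\cdot-\delta)$ and invariant distribution $\pi$ which is polynomially ergodic of order $(0,\beta)$ for every $\beta>0$ satisfying (15).*

(iii) *If $h(\cdot-\delta)\le c\,h$ for some $\delta>0$ and $c<\infty$, the chain in (ii) can be chosen with envelope $h$. For non-atomic $\pi$, (15) is then necessary and sufficient.*

*Proof of* (i). Let $C$ be as in (2), with $P^k(x,\cdot)\ge\epsilon\nu$ for $x\in C$, where $\nu$ is a probability measure. By (3), $\mathsf E_\pi[\tau_C^\beta]<\infty$.

Given $A$, let $B$ be one of $A$ and $A^c$ with $\nu(B)\le1/2$. By stationarity the flow out of $A$ equals the flow into $A$. So (14) gives $\mathsf P_\pi(X_0\in B,X_1\notin B)\le\Phi(A)$, and consequently

$$\tfrac\epsilon2\,\pi(B\cap C)\le\mathsf P_\pi(X_0\in B,\,X_k\notin B)\le k\Phi(A).$$

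During its first $n$ steps, a trajectory started in $B$ either leaves $B$, or visits $B\cap C$, or avoids $C$. Therefore

$$\pi(A)\pi(A^c)\le\pi(B)\le n(1+2k/\epsilon)\Phi(A)+\mathsf P_\pi(\tau_C>n).$$

Thus $\sigma((1+2k/\epsilon)n)\le\mathsf P_\pi(\tau_C>n)$, and (15) follows. $\square$

### 3.2. Flows and the construction of an optimal chain

In this subsection the cells are those of a grid of half-open cubes of diameter $\delta/2$. Let $V$ be the set of cells of positive measure, and let $m$ denote measure. Let $\ell(z,y)$ be the Euclidean distance between the sets $z$ and $y$. Fix $o\in V$ and put $m_0=m(o)$.

A *flow* is a function $F:V\times V\to[0,\infty)$ that vanishes on the diagonal. It is *admissible* if, for all $y,z\in V$ and $r\ge0$,

$$\sum_{z'}F(z',y)\le m(y),\qquad \sum_{y':\,\ell(z,y')\ge r}F(z,y')\le h(r)m(z). \tag{16}$$

**Lemma 3.2.** *There are flows $F^+,F^-$ and a function $g:V\setminus\{o\}\to[0,1]$ with the following properties. The sum $F^++F^-$ is admissible. At every $z\ne o$, the net inflow of $F^+$ and the net outflow of $F^-$ both equal $g(z)m(z)$. Finally,*

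$$m\{z\ne o:g(z)<m_0/(24t)\}\le12\,\sigma(t)/m_0,\qquad t\ge1. \tag{17}$$

*Proof.* **Step 1: a finite linear system.** Fix an integer $J\ge0$ and a finite set $V_0\subset V$ containing $o$. Let $\Delta=1-m(V_0)$, and put

$$\epsilon=m_0/6,\qquad e_j=6\big(\sigma(2^j)+2^j\Delta\big)/m_0.$$

A *tour* of $z\in V_0\setminus\{o\}$ is a pair $\gamma=(\gamma^+,\gamma^-)$ of self-avoiding sequences in $V_0$, from $o$ to $z$ and from $z$ to $o$ respectively. Steps of any length are allowed. Consider weights $p(z,j,\gamma)\ge0$, $0\le j\le J$, with $\sum_{j,\gamma}p(z,j,\gamma)\le m(z)$. They define flows $F^\pm$ by sending the amount $\epsilon2^{-j}p(z,j,\gamma)$ along $\gamma^\pm$.

We shall find weights for which $F^++F^-$ is admissible and

$$\sum_{z\in V_0\setminus\{o\}}\Big(m(z)-\sum_{i\le j}\sum_\gamma p(z,i,\gamma)\Big)\le e_j,\qquad 0\le j\le J. \tag{18}$$

Since $h$ is non-increasing, it suffices to impose (16) for $y,z\in V_0$ and $r\in\{\ell(z,y'):y'\in V_0\}$. We then have finitely many affine constraints on a compact convex set. By the minimax theorem, they have a common solution if every non-negative combination of them has a solution.

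Let $a(y)$ and $c(z,r)$ be the multipliers of (16), and $\lambda_j$ those of (18). Put

$$w(z,y)=a(y)+\sum_{r\le\ell(z,y)}c(z,r),\qquad W=\sum_ya(y)m(y)+\sum_{z,r}c(z,r)h(r)m(z),\qquad \Lambda_j=\sum_{i<j}\lambda_i.$$

Regard $w(z,y)$ as the price of a step from $z$ to $y$. Let $\varphi^+(z)$ and $\varphi^-(z)$ be the least prices of paths in $V_0$ from $o$ to $z$ and from $z$ to $o$, with $\varphi^\pm(o)=0$. Minimizing the combination over the weights, we see that it is enough to prove

$$\sum_{z\in V_0\setminus\{o\}}m(z)\chi(z)\le W+\sum_j\lambda_je_j, \tag{19}$$

where

$$\chi(z)=\min\Big\{\Lambda_{J+1},\ \min_{j\le J}\big[\Lambda_j+\epsilon2^{-j}(\varphi^+(z)+\varphi^-(z))\big]\Big\}.$$

**Step 2: a co-area inequality.** Let $\varphi:V_0\to\mathbb R$ satisfy $\varphi(z)-\varphi(y)\le w(z,y)$ for all $z,y$. Let $A_s$ be the union of the cells of $V_0$ with $\varphi>s$. We claim that

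$$\Phi(A_s)\le\Delta+\psi(s)\qquad\text{for a function }\psi\ge0\text{ with }\int_{\mathbb R}\psi(s)\,\mathrm ds\le W. \tag{20}$$

Take $D_s=\{y\in V_0:\varphi(y)+a(y)\le s\}$ in the definition of $\Phi$. A cell $y\in V_0$ lies in $A_s^c\setminus D_s$ only when $\varphi(y)\le s<\varphi(y)+a(y)$. These cells contribute $\sum_y a(y)m(y)$ to the integral in $s$.

Next let $z$ be a cell of $A_s$. For $v>0$, let $R_z(v)$ be the least $r$ with $\sum_{r'\le r}c(z,r')\ge v$, or $\infty$ if there is none. Every $y\in D_s$ satisfies

$$0<\varphi(z)-s\le\sum_{r\le\ell(z,y)}c(z,r).$$

So every point of $z$ is at distance at least $R_z(\varphi(z)-s)$ from $D_s$. The contribution of $z$ to the integral in $s$ is therefore at most

$$m(z)\int_0^\infty h(R_z(v))\,\mathrm dv=m(z)\sum_rc(z,r)h(r).$$

This proves (20).

Both $\varphi^-$ and $-\varphi^+$ satisfy the hypothesis on $\varphi$. For $s>0$, the level set of $\varphi^-$ at $s$ separates $o$ from $\{\varphi^->s\}$, and the level set of $-\varphi^+$ at $-s$ separates $o$ from $\{\varphi^+>s\}$. The definition of $\sigma$ now gives

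$$m_0\,m\{\varphi^\pm>s\}\le\sigma(2^j)+2^j\Delta+2^j\psi^\pm(s),\qquad \int_0^\infty\psi^\pm(s)\,\mathrm ds\le W. \tag{21}$$

**Step 3: proof of (19).** If $\Lambda_j\le t<\Lambda_{j+1}$ and $\chi(z)>3t$, then one of $\varphi^\pm(z)$ exceeds $2^jt/\epsilon$. If $t\ge\Lambda_{J+1}$, then $\chi(z)>3t$ is impossible. The intervals

$$I_j=[2^j\Lambda_j/\epsilon,\ 2^j\Lambda_{j+1}/\epsilon)$$

are disjoint and have lengths $2^j\lambda_j/\epsilon$. Hence, by (21),

$$\sum_zm(z)\chi(z)=3\int_0^\infty m\{\chi>3t\}\,\mathrm dt\le3\sum_\pm\sum_j\epsilon2^{-j}\int_{I_j}m\{\varphi^\pm>s\}\,\mathrm ds\le\sum_j\lambda_je_j+\frac{6\epsilon}{m_0}W.$$

This is (19), so the required weights exist.

**Step 4: passage to the limit.** Put $g(z)=\epsilon\sum_{j,\gamma}2^{-j}p(z,j,\gamma)/m(z)\le1$. The balance conditions then hold on $V_0\setminus\{o\}$. If $g(z)<\epsilon2^{-j-1}$, the summand at $z$ in (18) exceeds $m(z)/2$. The cells with this property therefore have total mass at most $2e_j$.

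Let $J\to\infty$ and $V_0\uparrow V$ along a subsequence on which $F^\pm$ and $g$ converge pointwise. By (16), $F^\pm(z,y)\le\min\{m(z),m(y)\}$. Dominated convergence therefore preserves admissibility and the balance conditions. By Fatou's lemma,

$$m\{g<\epsilon2^{-j-1}\}\le12\,\sigma(2^j)/m_0\qquad\text{for all }j\ge0.$$

Choosing $j$ with $t\le2^j<2t$ gives (17). $\square$

*Proof of Theorem 3.1*(ii). Take as states $o$, with mass $m_0$, and $(z,+)$, $(z,-)$ for $z\in V\setminus\{o\}$, each with mass $m(z)/2$. Identify $(o,\pm)$ with $o$. Prescribe the flux $F^\pm(z,y)/2$ from $(z,\pm)$ to $(y,\pm)$, and the flux $g(z)m(z)/2$ from $(z,+)$ to $(z,-)$.

By Lemma 3.2, influx equals outflux at every state other than $o$. The total flux is finite, so the same is true at $o$. By (16), the influx at $(z,+)$ and the outflux at $(z,-)$ are at most $m(z)/2$, and the outflux at $o$ is at most $m_0/2$.

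Dividing flux by mass, and adding holding probabilities, thus defines a transition matrix for which the stated masses form an invariant distribution. It holds at $o$ with probability at least $1/2$. From any state in the cell $z$, it moves to a cell at distance at least $r>0$ with probability at most $h(r)$.

Let $\Xi$ be the stationary chain. Let $u_\pm(n)$ be the probability that $\Xi_0,\ldots,\Xi_n$ all differ from $o$ and have sign $\pm$. Away from $o$, the sign can change only from $+$ to $-$. Hence

$$\mathsf P(\tau_o>2n+1)\le u_+(n)+u_-(n). \tag{22}$$

We bound $u_\pm$ by a good-$\lambda$ argument in the manner of Burkholder and Gundy (1970). For $s>0$ and $n\ge2s$, we claim that

$$u_\pm(2n)\le e^{-s}u_\pm(n)+2m\{g<2s/n\}. \tag{23}$$

Consider the sign $+$ and the times $n,\ldots,2n-1$. By stationarity and Markov's inequality, the probability that more than half of these times are spent in cells with $g<2s/n$ is at most $2m\{g<2s/n\}$. On the remaining part of the event defining $u_+(2n)$, the chain makes at least $n/2$ visits to states $(z,+)$ with $g(z)\ge2s/n$, and changes sign after none of them. The probability of changing sign at $(z,+)$ is $g(z)$. Given $\Xi_0,\ldots,\Xi_n$, this part therefore has probability at most $(1-2s/n)^{n/2}\le e^{-s}$. This proves (23) for $u_+$. The time-reversed chain moves from $(z,-)$ to $(z,+)$ with probability $g(z)$, so the same argument applies to $u_-$.

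Now let $\beta$ satisfy (15), take $s=(\beta+1)\log2$, and put $v_i=2^{i\beta}u_\pm(2^i)$. By (17) and (23) there are $c_1,c_2>0$ such that, for all large $i$,

$$v_{i+1}\le\tfrac12v_i+c_12^{i\beta}\sigma(c_22^i).$$

The last term is summable by (15), so $\sum_i v_i<\infty$. By (22), $\tau_o$ has a finite moment of order $\beta$ under stationarity.

In particular, every state leads to $o$. Every state has positive invariant mass and is therefore recurrent, so $\Xi$ is irreducible. By (3),

$$\mathsf E_o\Big[\sum_{k<\tau_o}(k+1)^\beta\Big]<\infty.$$

Lemma 2.1 turns $\Xi$ into a chain on $\mathbb R^d$ of order $(0,\beta)$. A move from the cell $z$ to the cell $y$ has length at most $\ell(z,y)+\delta$, so this chain has envelope $h(\cdot-\delta)$. The construction did not depend on $\beta$. $\square$

*Proof of Theorem 3.1*(iii). Replace $P(x,\cdot)$ by $c^{-1}P(x,\cdot)+(1-c^{-1})\delta_x$, where $\delta_x$ is the point mass at $x$. This kernel has envelope $h$, and the cell $o$ remains small. The new return time is bounded by a sum of $\tau_o$ independent geometric variables. By Minkowski's inequality, its moment of order $\beta+1$ remains finite, uniformly over starting points in $o$. $\square$

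## 4. Applications to Markov chain Monte Carlo

### 4.1. Multimodal targets

Sufficient conditions for geometric ergodicity of Metropolis algorithms typically require regular contours in the tails (Roberts and Tweedie 1996; Jarner and Hansen 2000). The path condition is insensitive to errors of relative size $o(1)$ in the log-density.

**Proposition 4.1.** *Let $\|\cdot\|$ be a norm and $a\ge1$. Suppose that $\pi$ has density $\exp\{-(1+o(1))\|x\|^a\}$ as $|x|\to\infty$. Then $\pi$ is invariant for a geometrically ergodic chain of random walk type.*

*Proof.* We have $U(z)=(1+o(1))\|z\|^a$. Starting from a distant $z$, follow the lattice approximation of the segment from $z$ to 0, and stop just before it enters a large fixed ball. This takes $O(|z|)=O(U(z))$ bounded steps, and $\|z_i\|\le\|z\|+O(1)$ throughout. If the ball is large enough, (4) holds. $\square$

This covers, for example, a Gaussian prior combined with any measurable log-likelihood that is $o(|x|^2)$ in absolute value. The next result shows that reversibility is a real restriction, and that the relative height of the barriers is decisive.

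**Proposition 4.2.** *For $p>1$, let $\pi$ have density proportional to*

$$e^{-x}\sum_{k\ge0}\exp\{-(x-k^p)^2/2\},\qquad x\ge0.$$

*Then $\pi$ has an exponential moment, but it is not invariant for any reversible geometrically ergodic chain of random walk type. It is invariant for some geometrically ergodic chain of random walk type if and only if $p<2$.*

*Proof.* Let $\rho(x)$ be the distance from $x$ to $\{k^p:k\ge0\}$. These points are at least 1 apart, so the sum is of order $e^{-\rho(x)^2/2}$. This gives the exponential moment, and

$$U(z)=z+\rho(z)^2/2+O(1+\rho(z)),\qquad z\ge0.$$

Put $d_k=k^p-(k-1)^p\sim pk^{p-1}$, and let $x_k=k^p-d_k/2$ be the midpoint of the $k$th gap.

If $p<2$, then $\rho(z)^2=o(z)$ and $U(z)\sim z$. The sequences $z,z-1,\ldots,0$ verify the path condition.

If $p\ge2$, take $z=\lfloor k^p\rfloor$, so that $U(z)\sim k^p$. For fixed $K$ and large $k$, a sequence from $z$ to $[-K,K]$ with steps of length at most $K$ passes within $K$ of $x_k$. At that point

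$$U\ge(1+o(1))(k^p+d_k^2/8)\ge(3/2+o(1))k^p.$$

The path condition fails. Theorem 2.2 gives the last assertion.

Finally, a reversible geometrically ergodic chain has a spectral gap $\gamma>0$ on $L^2(\pi)$ (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). Hence $\mathsf P_\pi(X_0\in A,X_1\notin A)\ge\gamma\pi(A)\pi(A^c)$ for all $A$. Suppose that the chain is of random walk type, and choose $K$ so that increments exceed $K$ with probability at most $\gamma/2$. For $A=[x_k,\infty)$ we obtain

$$\gamma\pi(A)\pi(A^c)\le\pi([x_k,x_k+K])+\gamma\pi(A)/2.$$

But $\pi(A^c)\to1$ and $\pi([x_k,x_k+K])/\pi(A)\le\exp\{-d_k^2/8+O(d_k)\}\to0$, a contradiction. $\square$

### 4.2. Polynomial target densities

Let $r>0$, and let $\pi$ have density $v(x)^{-d-r}$, where $v$ is convex and is bounded above and below by positive multiples of $1+|x|$. Multivariate Student distributions are of this form. Then $\pi(|x|\ge y)$ is of order $y^{-r}$. By Theorem 1.2 of Bobkov (2007), there is a $c>0$ such that

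$$\liminf_{s\downarrow0}\frac{\pi(A^s)-\pi(A)}{s}\ge c\min\{\pi(A),\pi(A^c)\}^{1+1/r} \tag{24}$$

for all Borel sets $A$, where $A^s$ is the $s$-neighbourhood of $A$.

Let $h$ be an envelope that does not vanish identically on $(0,\infty)$, and put

$$T(y)=y\Big/\int_0^yh(s)\,\mathrm ds.$$

This function is continuous and non-decreasing, is at least 1, and tends to infinity.

**Proposition 4.3.** *For such $\pi$ and $h$, and $\beta>0$, condition (15) is equivalent to*

$$\int_1^\infty T(y)^\beta y^{-r-1}\,\mathrm dy<\infty. \tag{25}$$

*Proof.* Let $a=\min\{\pi(A),\pi(A^c)\}>0$, and put $\iota=c(a/2)^{1+1/r}$ and $L=a/(2\iota)=c'a^{-1/r}$. We first show that

$$\Phi(A)\ge a/(2T(L)). \tag{26}$$

Let $D\subset A^c$. If $\pi(D)\le a/2$, then $\pi(A^c\setminus D)\ge a/2$, which is enough. Otherwise put $M(s)=\pi\{x\notin D:\operatorname{dist}(x,D)\le s\}$. As long as $M(s)\le a/2$, the set $\{\operatorname{dist}(\cdot,D)\le s\}$ and its complement both have measure at least $a/2$. By (24), $M(s)\ge\iota\min\{s,L\}$. Since $h$ is non-increasing and at most 1, the expression defining $\Phi(A)$ is at least

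$$\int_{D^c}h(\operatorname{dist}(x,D))\,\pi(\mathrm dx)\ge\iota\int_0^Lh(s)\,\mathrm ds=a/(2T(L)).$$

This proves (26). It follows that $\sigma(t)$ is at most the length of the interval $\{a\in(0,\tfrac12]:2T(c'a^{-1/r})>t\}$. Integrating against $t^{\beta-1}$ shows that (25) implies (15).

Conversely, let $A_y=\{|x|\ge y\}$ and take $D=A_y^c$. Then

$$\frac1u\int_u^{2u}\int_{A_y}h(|x|-y)\,\pi(\mathrm dx)\,\mathrm dy\le\frac{\pi(A_u)}{T(u)}.$$

For large $u$, some $y\in[u,2u]$ therefore has $\Phi(A_y)=O(u^{-r}/T(u))$, while $\pi(A_y)\pi(A_y^c)$ is of order $u^{-r}$. Hence there are $c_1,c_2>0$ with $\sigma(c_1T(u))\ge c_2u^{-r}$ for all large $u$. For large $t$ this gives

$$\sigma(c_1t)\ge c_2r\int_1^\infty 1_{\{T(y)\ge t\}}\,y^{-r-1}\,\mathrm dy.$$

Integrating against $t^{\beta-1}$ shows that (15) implies (25). $\square$

For $h(y)=\min\{1,y^{-\eta}\}$, $y>0$, Theorem 3.1(iii) applies. In every dimension, the orders $(0,\beta)$, $\beta>0$, attainable with this envelope are exactly

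$$\beta<r/\eta\quad(\eta<1),\qquad \beta<r\ \text{ or }\ \beta=r>1\quad(\eta=1),\qquad \beta<r\quad(\eta>1).$$

For the symmetric Metropolis algorithm on a half-line, Jarner and Tweedie (2003, Propositions 4.1 and 4.2) found the critical order $r/\min\{\eta,2\}$. This agrees with the best possible critical order when $\eta\le1$. It falls short by the factor $\min\{\eta,2\}$ when $\eta>1$.

For these targets we can also treat $\alpha>0$. Let $\eta\ne1$ and $\eta'=\min\{\eta,1\}$. Then a chain of order $(\alpha,\beta)$ with invariant distribution $\pi$ and an envelope that is $O(y^{-\eta})$ exists if and only if $\alpha+\eta'\beta<r$.

Necessity follows from Theorems 3.2 and 3.3 of Jarner and Tweedie (2003), which give $\pi(|x|^{\alpha+\eta'\beta})<\infty$. For sufficiency, take the chain of Theorem 3.1(ii) and conjugate exponents $q,q'$ with $\alpha q<r$ and $\eta'\beta q'<r$. By Young's inequality, the summand in (2) is at most

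$$(k+1)^{\beta q'}+(1+|X_k|)^{\alpha q}.$$

The first term has a finite expected sum over an excursion from the cell $o$, because the chain has order $(0,\beta q')$. The second has a bounded expected sum by Kac's formula (Meyn and Tweedie 1993, Theorem 10.4.9), because $o$ is a bounded atom and $\pi(|x|^{\alpha q})<\infty$.
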